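# Parallel screening for policy choice: optimal multi-wave welfare under independent priors, at constant expected overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal experiment for choosing among $k$ treatments, with $T$ waves and $M$ units, solves a dynamic program whose size is exponential in $k$. We show that its welfare can be attained without solving it. Our design, "parallel screening," runs a separate trial for each treatment against a common bar, and repeats until some treatment clears the bar. Suppose that priors are independent across treatments and that outcomes take finitely many values. Then, for all $k$, $T$ and $M$, the prior expected welfare of parallel screening is at least that of the optimal design. It uses on average at most $2(T+1)$ waves and $8M$ units, with exponential tails. For binary outcomes and Beta priors it is computable in polynomial time, with no loss of welfare and an arbitrarily small increase in these constants. A version with hard limits uses $T+1$ waves and $O(M\log^2(1/\delta))$ units, and comes within $\delta$ of the optimum when treatment values lie in $[0,1]$.

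KEYWORDS: EXPERIMENTAL DESIGN, POLICY CHOICE, BATCHED EXPERIMENTS, DYNAMIC PROGRAMMING

## 1 Introduction

An organization that pilots many versions of a program usually has time for only a few waves of data collection. In each wave it must decide which versions to keep and how many participants to give to each. Kasy and Sautmann (2021) formulate this problem as a dynamic program, whose objective is the expected outcome of the policy adopted at the end. Because that program is too large to solve, they propose a heuristic, exploration sampling, and study it as the sample grows. This leaves open whether a tractable design can do as well as the dynamic program at a given sample size and a given number of waves.

We show that it can, in exchange for a constant multiple of the expected resources. The design has two parameters, a bar $y$ and a price $c$ per experimental unit. Each treatment is studied in its own trial of $T+1$ waves. That trial is optimal for a decision maker who pays $c$ per unit and has an alternative of known value $y$. A trial may end by nominating its treatment. If there are nominees, the best one is implemented. Otherwise the parameters are reset and the trials resume.

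Our main result, Theorem 1, holds for any number of treatments, any independent priors, and any finite set of outcomes. The prior expected welfare of this design is at least that of *every* design with $T$ waves and $M$ units. There is no error term. The expected cost is at most $2(T+1)$ waves and $8M$ units. At a higher cost in units, the design finishes within $T+1$ waves with any prescribed probability below one.

The duration and size of this design are random, while those of the benchmark are capped. Two further results remove the difference in how size is counted. Theorem 2 puts hard limits on our design, at the price of a small welfare loss and a polylogarithmic factor in size. Theorem 3 allows the competitor a random total size, subject to a cap per treatment. We also show that exploration sampling has no guarantee like Theorem 1, even under uniform priors.

Most theory for policy choice is asymptotic. Russo (2016) characterizes rates of posterior convergence. Ariu et al. (2021) show that the regret exponent originally claimed for exploration sampling is unattainable in general, and prove a posterior version instead. Komiyama et al. (2021) find the order of Bayes regret for a fixed smooth prior. Work on experiments in waves gives frequentist sample size bounds (Agarwal et al., 2017) or optimizes large-sample approximations (Che and Namkoong, 2023; Higbee, 2026).

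The closest finite-sample comparisons with a dynamic program concern units assigned one at a time. Guha and Munagala (2013) and Guha (2026) secure the fractions $1/3$ and $0.43$ of optimal welfare within the original budget. Such fractions say little about regret: under uniform priors, choosing without any data already secures one half. Goel et al. (2010) and Wang et al. (2022) use extra budget when a single observation reveals a value. Sellke and Valiant (2026) compare Thompson sampling with the optimum in terms of in-sample mistakes.

Several of our ingredients are known. The relaxation into single-treatment problems with two prices is due to Guha and Munagala. Confirming a treatment before choosing it leads to a search problem that an index solves when sampling is sequential (Weitzman, 1979; Dumitriu et al., 2003), and our bar resembles the descending price of Kleinberg et al. (2016). Once a batch size must also be chosen, each treatment has several possible actions, and index theorems generally fail (Whittle, 1980; Chawla et al., 2024). Our contribution is an exchange argument that needs no index, preserves the number of waves, and converts extra units into exact dominance. The conclusion has the same form as that of Bulow and Klemperer (1996) for auctions.

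## 2 Setup

**Treatments and outcomes.** Treatment $d\in\{1,\dots,k\}$ has an integrable value $\theta^d$ and a sequence of outcomes $Y^d_1,Y^d_2,\dots$ in a finite set. The $j$th unit assigned to $d$ has outcome $Y^d_j$. We assume throughout that the $k$ objects $(\theta^d,Y^d_1,Y^d_2,\dots)$ are independent under the prior. Their distributions are otherwise arbitrary. The leading case is the *Beta-Bernoulli model* of Kasy and Sautmann, in which $\theta^d\sim Beta(\alpha^d,\beta^d)$ and outcomes are independent $Ber(\theta^d)$ draws given $\theta^d$.

**Designs and welfare.** Before each wave, a design chooses how many units receive each treatment. It may use the outcomes of earlier waves and an independent randomization device. At the end it chooses a policy $d^*$. Its welfare is $W=E[\theta^{d^*}]$, and its expected policy regret is $E[\max_d\theta^d]-W$. All expectations include the prior.

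Let $W^*(T,M)$ be the highest welfare among designs that never use more than $T$ waves or $M$ units, where $1\le T\le M$. Wave sizes may be adaptive. Thus $W^*(T,M)$ is at least the value of the dynamic program for any fixed wave sizes that sum to $M$.

**Complete treatments.** Fix an integer $L$, equal to $M$ except in Theorem 3. A treatment is *complete* once it has received $L$ units. Its posterior mean at that point is
$$X^d=E[\theta^d\mid Y^d_1,\dots,Y^d_L].$$
If a design never gives more than $L$ units to one treatment, then conditioning on the first $L$ outcomes of all treatments and on the randomization gives
$$W=E[X^{d^*}].\tag{2.1}$$

**Computational complexity.** In the Beta-Bernoulli model, backward induction has on the order of $M^{2k-1}$ terminal states for given $k$. By *polynomial time* we mean time polynomial in $k$, $M$, and the encoding length of the parameters, which are then taken to be rational.

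## 3 Single-treatment trials

A *trial* for treatment $d$ is a possibly randomized rule that uses only the outcomes of $d$. It starts from the data already collected on $d$, assigns further units over $T+1$ waves, and keeps the total at or below $L$. If the treatment is complete at the end, the trial may *nominate* it. Different trials randomize independently.

Write $U^d$ for the number of new units a trial uses, and $I^d$ for the indicator of nomination. A trial is *optimal for the bar $y$ and price $c\ge0$* if, given its starting data, it maximizes the score
$$E\big[(X^d-y)I^d-cU^d\big].\tag{3.1}$$
An optimal trial nominates only when $X^d\ge y$, almost surely.

In the Beta-Bernoulli model, the state of a trial is its number of units $m$ and of successes $r$. The optimal score after wave $t$ satisfies
$$V_{T+1}(m,r)=\mathbf 1(m=L)\Big(\tfrac{\alpha^d+r}{\alpha^d+\beta^d+L}-y\Big)^+,\qquad V_{t-1}(m,r)=\max_{0\le n\le L-m}\big\{E[V_t(m+n,r+s)]-cn\big\},$$
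where $s$ is the Beta-Binomial number of successes among $n$ new units. This recursion does not involve $k$.

## 4 Parallel screening

Fix $p\in(0,1)$. A *round* runs one trial for each treatment, side by side, over $T+1$ waves. We call it *balanced* if there are a bar $y$ and a price $c\ge0$ for which all its trials are optimal and, given the data at its start,
$$P(\text{no nomination})=p,\qquad \sum_d E[U^d]\le\frac{2M}{p},\quad\text{with equality if }c>0.\tag{4.1}$$
Lemma 3 shows that a balanced round always exists.

*Parallel screening* runs balanced rounds, keeping all data, until a round produces a nomination. It then implements the nominee with the largest $X^d$.

**Heuristic motivation.** Consider the optimal design, followed by one wave that completes its chosen treatment. This takes at most $2M$ units. A trial can imitate what that design does to one treatment, by simulating the data of all the others. It can also run this imitation alongside its own plan, without extra waves.

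Since optimal trials gain nothing by adding the imitation, whatever the optimal design finds and they miss is worth at most $c$ per unit of imitation. Since they gain nothing by switching to the imitation, their additional units must each earn at least $c$ on average. Those earnings improve the final choice when no other treatment is nominated, which has probability at least $p$. Condition (4.1) makes the earnings cover the losses.

### 4.1 The finite-sample behavior of parallel screening

**Theorem 1** *Consider the setting of Section 2, with independent priors and finitely many outcome values. For all $k$, $T$, $M$ and $p\in(0,1)$, parallel screening has the following properties.*

1. *Its welfare is at least $W^*(T,M)$.*
2. *With probability $1-p$ it ends after the first round of $T+1$ waves. It uses on average at most $(T+1)/(1-p)$ waves and $2M/(p(1-p))$ units.*
3. *For $p=1/2$ these bounds are $2(T+1)$ and $8M$, and the probability of using more than $sM$ units is at most $3e^{-s/20}$.*

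Giving $M$ units to every treatment also attains $W^*(T,M)$, at a cost of $kM$ units. Theorem 1 replaces the factor $k$ by 8, so its content lies in experiments with many treatments. These are also the experiments for which the dynamic program is furthest out of reach.

The proof is in Appendix A. Lemma 1 derives two inequalities from imitation, and Lemma 2 compares the two policy choices path by path. Together they show that every round contributes a nonnegative amount to the difference in welfare. Lemma 3 constructs balanced rounds, and its proof yields an algorithm.

**Proposition 1** *In the Beta-Bernoulli model, let $0<\eta<1-p$. A round that is balanced, except that its probability of no nomination lies in $[p,p+\eta]$, can be computed in polynomial time, with polynomial dependence on $\log(1/\eta)$. With such rounds, claim 1 of Theorem 1 holds exactly. The bounds on expected waves and units in claim 2 hold with $1-p-\eta$ in place of $1-p$.*

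### 4.2 Hard limits on waves and sample size

Lowering $p$ from round to round caps the duration, with no loss of welfare.

**Corollary 1** *In the setting of Theorem 1 with $k\ge3$, a variant of parallel screening has welfare at least $W^*(T,M)$, uses on average at most $10M$ units, and never uses more than $O(T(1+\log\log k))$ waves.*

If a small loss is acceptable, a single set of trials suffices and both limits can be hard.

**Theorem 2** *Consider the setting of Section 2 with $\theta^d\in[0,1]$. Let $0<\delta\le1/2$ and $\ell=\lceil\log_2(3/\delta)\rceil$. There is a design with welfare at least $W^*(T,M)-\delta$ that never uses more than $T+1$ waves or $34\ell^2M$ units. It runs one trial per treatment and aborts if the unit limit would be exceeded. In the Beta-Bernoulli model it can be computed in polynomial time, with polynomial dependence on $1/\delta$.*

For separate trials, some growth in $\log(1/\delta)$ is unavoidable. In particular, the common stopping rule in Theorem 1 cannot be dropped.

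**Proposition 2** *For each $\ell\ge1$ there are $\ell+1$ independent treatments with values in $[0,1]$ such that the following holds. Any design that assigns each treatment using only its own outcomes and its own independent randomization, and comes within $2^{-\ell-3}$ of $W^*(2,2)$, uses on average at least $\ell/8$ units.*

### 4.3 Competitors with random sample size

Next we let the competitor's total size be random as well. Fix $L$ and a single price $c>0$. *Screening with preset bars* uses a non-random sequence $y_1,y_2,\dots$. In round $n$, each treatment runs a trial that is optimal for $(y_n,c)$ given its own data. The bars and the tie-breaking rules are set in advance, so that round $n$ produces a nomination with probability $1/2$ given that it is reached. Stopping and policy choice are as before. This design takes on average at most $2(T+1)$ waves, and its treatments interact only through stopping and the final choice.

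**Theorem 3** *In the setting of Section 2, screening with preset bars exists for all $L$ and $c>0$. Let $W$ be its welfare and $\bar U$ its expected number of units. Let $W'$ be the welfare of any design with at most $T$ waves, at most $L$ units per treatment, and at most $M$ units in expectation. Then*
$$W\ge W'+\frac c8\,\big(\bar U-16M-18L\big).$$
*In particular, $W\ge W'$ whenever $16M+18L\le\bar U$.*

## 5 Comparison with exploration sampling

Let $p^d_t$ be the posterior probability, at the start of wave $t$, that $d$ is best. Thompson sampling assigns $d$ with probability $p_t^d$. Exploration sampling does so with probability proportional to $p^d_t(1-p^d_t)$. With many treatments, such rules keep trying new ones instead of following up on good ones, a known weakness of Thompson sampling (Russo and Van Roy, 2022). As a result, no constant multiple of the sample size lets them match the dynamic program.

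**Proposition 3** *In the Beta-Bernoulli model with uniform priors, $W^*(1,8)>0.7$ for $k\ge5$. Suppose units are assigned independently within waves by Thompson or exploration sampling, with any wave sizes and stopping rule such that the expected number of units is at most $k^{1/3}$. Then welfare is at most $2/3+o(1)$ as $k\to\infty$.*

By Theorem 1, parallel screening exceeds $0.7$ in this model with at most 64 units on average, for every $k\ge5$.

## 6 Extensions

**Prescribed wave sizes.** Suppose the competitor has wave sizes $N_1,\dots,N_T$ summing to $M$, and set $N_{T+1}=M$. Its welfare can be matched by rounds whose $t$th wave has expected size at most $N_t/p$. To see this, impose one constraint per wave in Lemma 3, with multipliers $c_t$, and charge $c_t$ per unit in wave $t$. The last wave alone permits $\min(k,1/p)$ expected nominations, which suffices in that lemma because $e^{-1/p}<p$. The bounds on units in the proof of Lemma 1 hold wave by wave, so the welfare comparison is unchanged.

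**Other objectives and unequal costs.** The value $\theta^d$ need not be a mean outcome. It can be any integrable welfare measure for treatment $d$, net of implementation costs. Sampling costs may also differ. If a unit of $d$ costs $\kappa^d>0$ and $M$ is a monetary budget, call $d$ complete at $\lfloor M/\kappa^d\rfloor$ units. Theorem 1 and its proof then hold with spending in place of units.

**Open questions.** We have not shown that a polynomial-time design attains $W^*(T,M)$ exactly under hard limits of $O(T)$ waves and $O(M)$ units. We do not know the best constant in place of 8. Our argument also relies on independence, so it does not cover priors that pool information across treatments.

## A Proofs

Fix a competitor with at most $T$ waves and at most $L$ units per treatment. We run it from scratch on the same outcome sequences as our design, with its own independent randomization. Let $a$ be its choice, let $A^d=\mathbf 1(a=d)$, and define
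$$C^d=(\text{units the competitor assigns to }d)+L\,A^d.$$
Except in the proof of Theorem 3, the competitor attains $W^*(T,M)$ and $L=M$, so that
$$\sum_d C^d\le2M\quad\text{on every path.}\tag{A.1}$$

Given any history of our design, the outcome sequences remain independent across treatments, each with its posterior law given its own data. This is because the history restricts each sequence only by fixing an initial segment. For a bar $y$, write $\xi^d=(X^d-y)^+$.

### A.1 Comparing trials with a competitor

**Lemma 1** *Fix the starting data of treatment $d$ and a trial that is optimal for $(y,c)$. Let $z$ collect the outcome sequences and randomization of all other treatments, together with the competitor's randomization. Then, conditionally on the starting data,*
$$E[\xi^dI^d(1-A^d)\mid z]\ge c\,E[U^d-C^d\mid z],\tag{A.2}$$
$$E[\xi^dA^d(1-I^d)\mid z]\le c\,E[C^d\mid z].\tag{A.3}$$

**Proof:** Fix $z$. This does not change the law of the outcomes of $d$, so the trial remains optimal. Its score is $E[\xi^dI^d-cU^d]$. Let $m$ be the number of units in the starting data, and $m_t$ the competitor's cumulative number of units on $d$ after wave $t$. Given $z$, the first $m_{t-1}$ outcomes of $d$ determine $m_t$, and the first $m_T$ determine $A^d$.

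The following *imitation* is therefore a trial. In wave $t\le T$, raise the count to $\max(m,m_t)$. In wave $T+1$, complete $d$ if $A^d=1$. Nominate if $A^d=1$ and $X^d\ge y$. This uses at most $C^d$ new units, so optimality gives
$$E[\xi^dI^d-cU^d]\ge E[\xi^dA^d-cC^d].$$
Since $I^d(1-A^d)\ge I^d-A^d$ and $\xi^d\ge0$, (A.2) follows.

Next form the *union* of the optimal trial and the imitation. In each wave, raise the count to the larger of their two cumulative counts, and nominate if either one does. The union is a trial, because it always holds the outcomes that each component needs for its next decision. In each wave it uses no more new units than the two components together. Its score is thus at least
$$E[\xi^dI^d+\xi^dA^d(1-I^d)-cU^d-cC^d].$$
This cannot exceed the optimal score, which gives (A.3). □

**Lemma 2** *Let $S$ be the set of nominees in a round, all with $X^d\ge y$. Let $O^d$ indicate that no treatment other than $d$ is nominated. Then*
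$$\mathbf 1(S\ne\emptyset)\Big(\max_{d\in S}X^d-X^a\Big)\ge\sum_d\xi^d\Big[I^d(1-A^d)O^d-A^d(1-I^d)(1-O^d)\Big],$$
*where the left side is zero if $S$ is empty.*

**Proof:** If $S$ is empty, both sides vanish. If $a\in S$, the right side is zero and the left side is nonnegative. Otherwise the right side equals $\xi^d-\xi^a$ when $S=\{d\}$, and $-\xi^a$ when $|S|\ge2$. In both cases it is at most $(\max_{d\in S}X^d-y)-(X^a-y)$. □

### A.2 Balanced rounds

**Lemma 3** *For any starting data and any $p\in(0,1)$, a balanced round exists.*

**Proof:** Each treatment has finitely many deterministic trials. The profiles of randomized trials with $\sum_dE[U^d]\le2M/p$ therefore form a nonempty polytope $\mathcal P$. Let $\mathcal P(y)$ be the face that maximizes $\sum_dE[(X^d-y)I^d]$.

The maximum is a convex function of $y$ with finitely many linear pieces. A profile that is optimal in the interior of a piece is optimal on the whole closed piece. Hence $\bigcup_y\mathcal P(y)$ is a finite chain of overlapping convex sets, and is connected.

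The probability of no nomination, $f=\prod_d(1-E[I^d])$, is continuous on $\mathcal P$. If $y$ exceeds all values of all $X^d$, then $f=1$ on $\mathcal P(y)$. If $y$ lies below all breakpoints, every element of $\mathcal P(y)$ maximizes $\sum_dE[I^d]$. That maximum is at least $\min(k,2/p)$, because it is feasible to complete and nominate each treatment with probability $\min(1,2/(pk))$. For such $y$ we thus have either $f=0$ or $f\le e^{-2/p}<p$.

By connectedness, some profile in some $\mathcal P(y)$ has $f=p$. Linear programming duality gives a multiplier $c\ge0$ for the constraint on units. The constraint binds if $c>0$, and the profile maximizes the sum of the scores (3.1) without the constraint. Each of its trials is therefore optimal for $(y,c)$. □

### A.3 Proof of Theorem 1 and Corollary 1

**Step 1: each round contributes a nonnegative amount to the difference in welfare.**
Condition on our design's history at the start of a round. The indicator $O^d$ is a function of the variable $z$ in Lemma 1. It is independent of $U^d$, and $E[O^d]\ge p$. Multiply (A.2) by $O^d$ and (A.3) by $1-O^d$, and take expectations in Lemma 2. Using (A.1) and then (4.1),
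$$\begin{aligned}
E\Big[\mathbf 1(S\neq\emptyset)\Big(\max_{d\in S}X^d-X^a\Big)\Big]
&\ge c\sum_dE\big[O^d(U^d-C^d)-(1-O^d)C^d\big]\\
&=c\sum_d\big(E[O^d]\,E[U^d]-E[C^d]\big)\\
&\ge c\Big(p\sum_dE[U^d]-2M\Big)=0.
\end{aligned}\tag{A.4}$$

**Step 2: welfare is at least $W^*(T,M)$.**
The number of rounds $R$ is geometric, hence finite almost surely. Step 1 gives $E[\mathbf 1(R=n)(X^{d^*}-X^a)]\ge0$ for every $n$. The $X^d$ are bounded, so we may sum over $n$. Claim 1 follows from (2.1).

**Step 3: waves and units.**
Round $n$ is reached with probability $p^{n-1}$. It takes $T+1$ waves and at most $2M/p$ expected units. This gives claim 2.

For claim 3, let $p=1/2$. In a given round, the variables $U^d/M$ are conditionally independent, lie in $[0,1]$, and have means summing to at most 4. By convexity,
$$E\Big[\exp\Big(\sum_d\frac{U^d}{20M}\Big)\Big]\le\exp\big(4(e^{1/20}-1)\big)<\frac54.$$
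The exponential is at least 1, and stopping and continuing each have probability $1/2$. Each of these events therefore contributes at most $3/4$ to the expectation. For the total number of units $U$, it follows that $E[e^{U/(20M)}]\le\sum_{n\ge1}(3/4)^n=3$. Markov's inequality gives claim 3. □

**Proof of Corollary 1:** Let $\phi_0=0,\phi_1=1,\dots$ be the Fibonacci numbers. Use $p_1=1/2$ in round 1 and $p_n=2^{-\phi_{n-1}}$ in round $n\ge2$. The probability of no nomination in the first $n$ rounds is $2^{-\phi_{n+1}}$. It falls to $1/k$ or less after $O(1+\log\log k)$ rounds. If there is still no nominee then, complete all treatments in one wave and choose the largest $X^d$.

This choice satisfies $X^{d^*}\ge X^a$, and Step 1 applies to every earlier round. The expected number of units is at most
$$2M\Big(2+\sum_{n\ge2}2^{-\phi_{n-2}}\Big)+\frac1k\,kM\le10M.\qquad\square$$

### A.4 Proof of Proposition 1

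Describe a trial by its probabilities of being in state $(m,r)$ before wave $t$ and assigning $n$ units, and by its probabilities of nominating in each complete state. These satisfy linear flow constraints with rational Beta-Binomial coefficients. Every feasible flow is implemented by the trial that chooses actions in proportion to the flow. The quantities $E[U^d]$, $E[I^d]$ and $E[X^dI^d]$ are linear in the flow. Thus $\mathcal P$ in Lemma 3 can be replaced by a polytope with $O(kTM^3)$ variables and a description of polynomial length.

Its vertices have polynomial encoding length, and each breakpoint is the crossing point of the objective lines of two vertices. So there is a polynomially bounded $b\ge1$ such that all breakpoints lie in $(-2^b,2^b)$ and are more than $2^{-b}$ apart.

Bisect on $y\in[-2^b,2^b]$, solving one linear program at each step. Keep an optimal profile with $f\le p$ at the left endpoint and one with $f>p$ at the right endpoint. After $2b+1$ steps the closed interval contains at most one breakpoint, so both profiles lie in a common face $\mathcal P(y)$.

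On the segment between them, $f$ is $k$-Lipschitz in the mixing weight. A second bisection, with $O(\log(2k/\eta))$ steps, finds a point with $f\in[p,p+\eta]$. A multiplier $c$ exists as in Lemma 3. Inequality (A.4) needs only $f\ge p$, and each round now ends the experiment with probability at least $1-p-\eta$. □

### A.5 Proof of Theorem 2

Consider one trial per treatment, starting from no data. Let $Z^d=X^d$ if $d$ is completed and $Z^d=0$ otherwise. Put $Z=\max_dZ^d$, $G=E[Z]$ and $\bar U=\sum_dE[U^d]$. Choosing the best complete treatment, or any treatment if none is complete, yields welfare at least $G$.

**Step 1: if no change of a single trial raises $G-c\bar U$ by more than $cM/k$, then $W^*(T,M)-G\le6\ell cM+2^{-\ell}$.**
Let $F$ be the distribution function of $Z$, and $F^{-d}$ that of $\max_{e\ne d}Z^e$. By (2.1),
$$W^*(T,M)-G\le\int_0^1P(Z\le y<X^a)\,dy.$$
The points with $F(y)\le2^{-\ell}$ contribute at most $2^{-\ell}$. For $j=1,\dots,\ell$, let $D_j$ be the contribution of $B_j=\{y\in[0,1]:2^{-j}<F(y)\le2^{1-j}\}$. It suffices to show that $D_j\le6cM$ when $B_j$ is nonempty.

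Choose $y_j\in B_j$ at which the step function $F$ is largest on $B_j$. For $y\in B_j$ and every $e$, the event $Z^e\le y$ implies $Z^e\le y_j$ almost surely. Indeed, if $y>y_j$ then $F(y)=F(y_j)>0$, so each factor of $F$ agrees at the two points. It follows that
$$F^{-d}(y)/F^{-d}(y_j)\ge F(y)/F(y_j)\ge1/2.$$

Replace the trial of $d$ by its union with the imitation of Lemma 1. For the imitation, use an independent simulated $z$, drawn conditionally on $H^d=\{Z^e\le y_j\text{ for all }e\ne d\}$. This raises $G$ by at least
$$\int_{B_j}F^{-d}(y)\,P(A^d=1,\ Z^d\le y<X^d\mid H^d)\,dy\ \ge\ \frac12\int_{B_j}P(A^d=1,\ Z\le y<X^d)\,dy.$$
The union needs extra units only when the original trial leaves $d$ incomplete, in which case $Z^d=0\le y_j$. So $\bar U$ rises by at most
$$E[C^d\mathbf 1(Z\le y_j)]/F^{-d}(y_j)\le E[C^d\mid Z\le y_j].$$
Sum over these $k$ separate changes and use (A.1). We obtain $D_j/2-2cM\le cM$, as required.

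**Step 2: local search finds trials with $W^*(T,M)-G\le2^{1-\ell}$ and $\bar U\le19\ell^2M$.**
Start with trials that assign no units. In phase $i=1,\dots,\ell$, set $c_i=2^{-i}/(6\ell M)$. While some single change raises $G-c_i\bar U$ by more than $c_iM/k$, make the best such change. Halt the whole search if $\bar U$ has risen by at least $18\ell M$ within the phase.

At the start of phase $i$, the gap $W^*(T,M)-G$ is at most $3\cdot2^{-i}$. This is immediate for $i=1$ and follows from Step 1 otherwise. If the search halts in phase $i$, then $G$ has risen by at least $18\ell Mc_i=3\cdot2^{-i}$, so the gap is closed. If all phases finish, Step 1 bounds the gap by $2^{1-\ell}$. One change adds at most $M$ to $\bar U$, so one phase adds at most $19\ell M$.

Since $G-c_i\bar U\in[-c_ikM,1]$, phase $i$ makes at most $6\ell k2^i+k^2$ changes. In the Beta-Bernoulli model, the best change for $d$ is a deterministic trial given by the recursion of Section 3. The terminal reward for completing with $X^d=x$ is now $\int_0^xF^{-d}(y)\,dy$. All these numbers are rationals of polynomial length, which gives the stated running time.

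**Step 3: the hard limit.**
The total number of units $U$ satisfies $E[e^{U/M}]\le\exp(19(e-1)\ell^2)$. Hence $P(U>34\ell^2M)\le e^{-\ell^2}\le2^{-\ell}$. Aborting before a wave that would exceed this limit, and then choosing any treatment, loses at most $2^{-\ell}$. The total loss is at most $3\cdot2^{-\ell}\le\delta$. □

### A.6 Proof of Theorem 3

**Step 1: the bars exist.**
Suppose the first $n-1$ rounds are specified. Given that they produce no nomination, the data of different treatments are independent and have finite support. Consider rules that assign a trial to each possible value of a treatment's own data, and maximize the sum of the scores (3.1), averaged over those data. For large $y$ nothing is nominated, and for very negative $y$ everything is. The connectedness argument of Lemma 3 gives a bar and maximizing rules for which the probability of no nomination is $1/2$. These rules are optimal at all starting data of positive probability.

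**Step 2: a bound for round $n$.**
Let $R^d\le\infty$ be the first round in which $d$ would be nominated if its trials continued regardless of the others. Let $U^d_n$ be the units used by its $n$th trial, with $U_n^d=0$ if $R^d<n$. These variables are independent across $d$. Write $R=\min_dR^d$, $R^{-d}=\min_{e\ne d}R^e$ and $\xi_n^d=(X^d-y_n)^+$. Lemma 2 gives
$$\mathbf 1(R=n)(X^{d^*}-X^a)\ge\sum_d\xi^d_n\Big[(1-A^d)\mathbf 1(R^d=n<R^{-d})-A^d\,\mathbf 1(R^{-d}=n<R^d)\Big].$$
In the nonnegative terms, keep only the event $R^{-d}=n+1$. Apply Lemma 1 on the event $R^d\ge n$ to get
$$E[\mathbf 1(R=n)(X^{d^*}-X^a)]\ge c\sum_d\Big(E[U^d_n]\,P(R^{-d}=n+1)-E\big[C^d\mathbf 1(R^{-d}\in\{n,n+1\})\big]\Big).$$

**Step 3: summing over rounds.**
The subtracted expectations sum, over $n$ and $d$, to at most $2\sum_dE[C^d]\le2(M+L)$.

For the other terms, let $\pi^d_n=P(R^d>n\mid R^d\ge n)$, so that $\prod_d\pi_n^d=1/2$. At most one $d$ has $\pi^d_{n+1}<2/3$. For every other $d$,
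$$P(R^{-d}=n+1)=P(R^{-d}\ge n)\,\frac1{2\pi^d_n}\Big(1-\frac1{2\pi^d_{n+1}}\Big)\ge\frac18P(R^{-d}\ge n).$$
Now $E[U^d_n]P(R^{-d}\ge n)$ is the expected number of units actually given to $d$ in round $n$, and it is at most $2^{1-n}L$. The exceptional treatments therefore account for at most $2L$ of $\bar U$. By (2.1),
$$W-W'\ge c\Big(\frac{\bar U-2L}{8}-2(M+L)\Big).\qquad\square$$

### A.7 Proofs of Propositions 2 and 3

**Proof of Proposition 2:** Label the treatments $0,\dots,\ell$, and let one unit reveal a treatment's value. Put $v_j=1-j/(2\ell)$. Let $\theta^0=v_j$ with probability $2^{-j}$ for $1\le j\le\ell$, and $\theta^0=1$ otherwise. For $j\ge1$, let $\theta^j=v_{j-1}$ with probability $2^{j-\ell-1}$, and $\theta^j=0$ otherwise.

Observing treatment 0, and then treatment $j$ if $\theta^0=v_j$, gives welfare $E[\theta^0]+g$ with $g=2^{-\ell-2}$.

In a design of the stated kind, whether $j$ is observed at all is independent of all values. Let $s_j$ be the probability that it is. An unobserved $j\ge1$ has mean at most $1/2\le\theta^0$. Welfare is therefore at most $E[\theta^0]+\sum_{j\ge1}s_jE[(\theta^j-\theta^0)^+]$, where
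$$E[(\theta^j-\theta^0)^+]=2^{j-\ell-1}\sum_{i=j}^\ell2^{-i}\,\frac{i-j+1}{2\ell}\le\frac{4g}{\ell}.$$
Coming within $g/2$ of the optimum requires $\sum_js_j\ge\ell/8$. □

**Proof of Proposition 3:** Give two units to each of four treatments. Choose one with two successes if possible, and an untried treatment otherwise. Welfare is $\frac12+\frac14\big(1-(2/3)^4\big)>0.7$.

For the second claim, let $n=\lfloor k^{2/5}\rfloor$ with $k$ large. Suppose at most $n$ units have been assigned, all to different treatments. Then every posterior density is at most 2, and every treatment has at least $k-n-1$ untried rivals. Hence
$$p^d_t\le\int_0^12u^{k-n-1}\,du=\frac2{k-n}.$$
Under either rule, each assignment probability is at most $p^d_t/(1-\max_ep_t^e)\le2/(k-n-2)$. The probability that some treatment is repeated among the first $n$ units is thus at most $n^2/(k-n-2)\to0$. The probability of using more than $n$ units is at most $k^{1/3}/n\to0$. Outside these two events, every final posterior mean is at most $2/3$. □
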